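# Uncoded Relaying Is Asymptotically Optimal for Linear Cooperative Gradient Coding at Low Uplink Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative gradient coding (CoGC), clients exchange model updates over unreliable links and upload linear combinations of what they hear. We ask how accurately the parameter server can estimate the aggregate when the uplink is narrow. Each of $M$ clients listens to at most $s$ neighbors, knows only its own incoming link states, and sends on average $r$ real symbols per model coordinate. Client-to-client links and uplinks fail independently with fixed probabilities $q_a,q_b\in(0,1)$. For $1/s\ll r\ll 1/\ln s$, we prove that the smallest normalized least-squares error over all vector-linear codes and all neighbor sets is
$$(1+o(1))\frac{q_a}{(1-q_a)(1-q_b)\,rs}.$$
Forwarding plain sums attains this value. Linear coding gains at most a constant factor as long as $r\le(1-\varepsilon)r^\star$, where $r^\star=\ln\frac1{1-q_a}\big/\big((1-q_b)\ln s\big)$. This range is sharp: at load $(1+\varepsilon)r^\star$ we construct a code whose error is exponentially small in $s$. When $M/s\to\infty$, such codes attain the best error exponent possible with unlimited load.

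## I. Introduction

In wireless federated learning (FL), a parameter server (PS) needs the sum of the clients' updates in every round, and link outages remove some of the summands. Semi-decentralized FL protects the sum with a device-to-device (D2D) stage, after which clients can relay each other's updates. Collaborative relaying [3], [5] forwards weighted sums of whatever was heard and accepts an estimation error. CoGC, proposed by Weng, Li, Xiao and Skoglund [1], applies a gradient code [2] to the exchanged updates, so that each round is either exact or lost. A later decoder also exploits incomplete partial sums [4]. All these encoders are linear, and no client knows what the others received. This raises the question of how small the aggregation error of any such scheme can be at a given uplink load.

The theory for a fixed data placement suggests that coding should help enormously. With random stragglers, unbiased decoding with fixed weights has error at least inversely proportional to the replication factor [7]. Optimal decoding can make the error exponentially small [6], [7]. Replication can also be traded for shorter messages [8], even for an arbitrary placement [9]. The protocols in [10], [13] handle a placement that is determined at run time by first announcing it to the nodes. Approximate gradient codes with short messages were studied recently in [11], [12].

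These results do not answer the question. In CoGC the placement is created by the D2D outages and is never announced to the clients. To our knowledge, the existing lower bounds on the error restrict the decoder [7], choose the stragglers adversarially [11], or count the updates that reach nobody [6], [7]. Only the last kind applies to optimal decoding over random links, and it is exponentially small in the number $s$ of neighbors. We show that the true error at low load is only polynomially small, and we determine it.

Our contributions are as follows. They concern one D2D stage, independent links with fixed outage probabilities, and $s\to\infty$.

- We prove an error lower bound for every vector-linear code in which clients know only their own incoming links. It allows any model dimension, any neighbor sets, variable message lengths and any decoder. It matches uncoded relaying to within $1+o(1)$ for $1/s\ll r\ll r^\star$, and to within a constant factor for $r\le(1-\varepsilon)r^\star$.
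- We construct a code of load $(1+\varepsilon)r^\star$ with exponentially small error. The optimal error therefore falls from order $(\ln s)/s$ to $e^{-\Omega(s)}$ across $r^\star$.
- We show that, when $M/s\to\infty$, neither more load, nor nonlinear encoding, nor knowledge of the link states improves the error exponent above $r^\star$.

## II. Preliminaries and System Model

### A. Semi-Decentralized Network

We consider one training round in the network of [1]. Client $m\in[M]$ holds an update $x_m\in\mathbb R^d$, with its learning weight absorbed, and the PS wants $\sum_m x_m$. Client $m$ listens to a set $\mathcal K_m\subseteq[M]\setminus\{m\}$ with $|\mathcal K_m|\le s\le M-1$. The designer chooses these sets.

*(a) D2D stage.* For each $i\in\mathcal K_m$, client $m$ receives $x_i$ with probability $p_a=1-q_a$. The set $S_m$ consists of $m$ and the neighbors it heard.

*(b) Uplink stage.* Client $m$ sends one message, which arrives with probability $p_b=1-q_b$. The PS also learns $S_m$ when the message arrives. This takes a header of $s$ bits, independent of $d$.

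All directed links are independent, and $q_a,q_b\in(0,1)$ are fixed.

### B. Linear Cooperative Codes

Stack the updates into $x\in\mathbb R^{Md}$. In a *linear code*, client $m$ sends $G_m(S_m)\,x$, where $G_m(S)$ is any matrix that vanishes outside the column blocks indexed by $S$. Its entries and its number of rows may depend arbitrarily on $m$ and $S$. The *load* is
$$r=\frac1{Md}\sum_{m=1}^M\mathbb E\big[\text{number of rows of }G_m(S_m)\big].$$
Apart from quantization, which we ignore, the schemes in [1], [3], [4] are of this form.

### C. Aggregation Error

Let the entries of $x$ be i.i.d. standard Gaussian, and let $\hat g$ be the best estimate of the sum at the PS. The *error* is
$$D=\frac1{Md}\,\mathbb E\Big\|\hat g-\sum_m x_m\Big\|^2\in[0,1].$$
Let $V_m(S)$ be the row space of $G_m(S)$. Let $V$ be the sum of the spaces $V_m(S_m)$ over the clients whose uplink works, and put $U=M^{-1/2}[I_d,\dots,I_d]^\top$. Then
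$$D=\frac1d\,\mathbb E\|(I-\Pi_V)U\|_F^2,\tag{1}$$
where $\Pi_V$ is the orthogonal projector onto $V$. This is the normalized least-squares error of approximate gradient coding [6], [7], [11]. The outage probability $P_O$ is the probability that the sum cannot be recovered exactly.

We write $D^\star(r)$ for the infimum of $D$ over all $d$, all neighbor sets and all linear codes of load at most $r$. We also put
$$\lambda=\ln\frac1{p_a},\qquad r^\star=\frac{\lambda}{p_b\ln s},\qquad h=\frac{p_ap_b\,rs}{q_a},\qquad \kappa=\ln\frac1{1-p_ap_b}.$$
The binary relative entropy in nats is $\mathrm{KL}(\cdot\|\cdot)$.

## III. Two Relaying Schemes

### A. Uncoded Relaying

Let $r\le1$ and $rs\to\infty$. Put $J=\lfloor\sqrt{rs}\rfloor$, $n=\lfloor s/J\rfloor$ and $C=\lceil M/n\rceil$, so that $C\ge J+1$.

**Neighbors:** Split the clients into $C$ segments of size $\lfloor M/C\rfloor$ or $\lceil M/C\rceil$, arranged on a ring. Each client listens to the $J$ segments that follow its own.

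**Transmission:** In each segment, $\nu=\lfloor r\lfloor M/C\rfloor\rfloor$ designated clients send the plain sum of the neighbors' updates they heard. The other clients are silent, so the load is at most $r$.

**Aggregation:** The PS averages the messages received from each segment, using $0$ if there are none. It adds these averages and divides by $Jp_a$.

### B. The Line Code

A client rarely hears all its neighbors, but it hears many groups of about $(\ln s)/\lambda$ neighbors completely. The line code forwards sums over such groups. It uses two standard devices, generic linear combinations [16] and an outer erasure code [17]. Fix a small $\gamma\in(0,1)$ and a large constant integer $J$, and let $s$ be large.

**Neighbors:** If $M<2Js$, all clients form one *block*. Otherwise, split them into blocks with sizes in $[Js,2Js)$. Blocks operate separately. For a block of size $N$, put $n=\lfloor s/J\rfloor$ and split the block into $C=\lceil N/n\rceil$ *clusters* of size at most $n$. Then $J+1\le C\le3J^2$. Give each client $m$ a $J$-subset $\Gamma_m\subseteq[C]$, using all subsets equally often up to rounding. Client $m$ listens to the clusters in $\Gamma_m$.

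**Lines:** Put
$$w=\Big\lfloor\frac{(1-\gamma)\ln s}{\lambda}\Big\rfloor,\qquad T=\lceil s^{1-\gamma/2}\rceil,\qquad t=\lceil\gamma T\rceil,\qquad d=T-t.$$
Longer updates are cut into pieces of length $d$. Let $P$ be the least prime with $P\ge n/w$. Then $P=(1+o(1))n/w$ and $w,T\le P$.

Place the members of each cluster in distinct cells of its own grid $[w]\times\mathbb Z_P$. For $a\in[T]$ and $b\in\mathbb Z_P$, the set $\{(u,au+b):u\in[w]\}$ is a *line* of slope $a$. The lines of one slope partition the grid, and two distinct lines share at most one cell.

**Transmission:** Every update is encoded by the same $T\times d$ Vandermonde matrix with distinct nodes into symbols $\tilde x_i[1],\dots,\tilde x_i[T]$. A line $\ell$ of slope $a$ carries the value $y_\ell=\sum_{i\in\ell}\tilde x_i[a]$, where empty cells contribute zero. Client $m$ *knows* $\ell$ if the cluster of $\ell$ is in $\Gamma_m$ and all members of $\ell$ are in $S_m$. It sends
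$$R=\Big\lceil\frac{TP}{(1-\gamma)p_bn}\Big\rceil$$
symbols $\sum_{\ell\text{ known}}g_{m,e,\ell}\,y_\ell$, $e\in[R]$. The coefficients $g_{m,e,\ell}$ are fixed, algebraically independent reals. The load of every client is
$$R/d=(1+o(1))(1-\gamma)^{-3}r^\star.\tag{2}$$

**Aggregation:** The PS solves for all line values that it can determine. Adding all line values of slope $a$ in a block gives $\sum_i\tilde x_i[a]$ over that block, and any $d$ slopes determine the block sum. The PS outputs the total of the block sums it has recovered.

## IV. Performance Analysis

### A. Error Analysis

For $0<\beta<1$, define
$$\varphi(\beta)=\sup_{\rho,\eta}\ (1-\rho)^2\,\frac{\eta}{q_a}\Big(1-\frac{\beta\lambda}{\rho\,\mathrm{KL}(\eta\|q_a)}\Big)_+^2,$$
where $\eta\in(0,q_a)$ and $\rho\in(0,q_b]\cup[p_b,1)$. Since $\mathrm{KL}(\eta\|q_a)\to\lambda$ as $\eta\to0$, taking $\rho$ near $1$ shows that $\varphi(\beta)>0$ for every $\beta<1$. Taking $\rho$ near $0$ and $\eta$ near $q_a$ shows that $\varphi(\beta)\to1$ as $\beta\to0$.

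**Theorem 1.** *Fix $\beta\in(0,1)$. Every linear code of load $r\le\beta r^\star$ satisfies*
$$D\ge\frac{\varphi(\beta)-o(1)}{1+h}.$$
*The term $o(1)$ tends to zero as $s\to\infty$, uniformly in $M$, $d$, $r$, the neighbor sets and the code.*

The proof is in Appendix A, where (9) gives a bound for finite $s$.

**Theorem 2.** *If $r\le1$ and $rs\to\infty$, uncoded relaying has $D\le(1+o(1))/h$, uniformly in $M$ and $d$.*

*Proof.* The PS outputs $\sum_i\alpha_ix_i$, so $D\le\max_i\mathbb E(\alpha_i-1)^2$. Exactly $J$ segments listen to client $i$. Let $N_1,\dots,N_J\sim\mathrm{Bin}(\nu,p_b)$ be the numbers of messages received from them.

Given these numbers, $Jp_a\alpha_i$ is a sum of independent variables $\mathrm{Bin}(N_c,p_a)/N_c$ over the segments with $N_c>0$. The conditional bias of $\alpha_i$ is minus the fraction of segments with $N_c=0$. Hence
$$\mathbb E(\alpha_i-1)^2\le q_b^{\nu}+\frac{q_a}{p_aJ}\,\mathbb E\Big[\frac{\mathbf 1\{N_1>0\}}{N_1}\Big]=q_b^\nu+(1+o(1))\frac{q_a}{p_ap_bJ\nu}.$$
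Both $J$ and $\nu$ are $(1+o(1))\sqrt{rs}$, which gives the claim. ∎

**Remark 1.** Suppose that $s=M-1$ and the PS receives $L=p_brM$ vectors' worth of symbols on average. For $L=o(M/\ln M)$, Theorem 1 reads
$$D\ge(1-o(1))\frac{q_a}{q_a+p_aL}.$$
The fraction is the error in estimating a Gaussian variable from $L$ independent observations of signal-to-noise ratio $p_a/q_a$. Thus D2D outages act as observation noise that no linear code can cancel, although the PS knows which links failed.

### B. Outage Analysis

**Theorem 3.** *For every $\varepsilon>0$ there are $\gamma$, $J$ and $c>0$ such that, for all large $s$ and all $M\ge s+1$, the line code has load at most $(1+\varepsilon)r^\star$ and*
$$D\le\delta,\qquad P_O\le M\delta,\qquad\text{where }\ \delta=e^{-(\kappa-\varepsilon)s}+e^{-cM}.$$
*Conversely, every scheme on the network of Section II-A has $D\ge q_be^{-\kappa s}$. The converse allows nonlinear encoders, unlimited load and full knowledge of the link states.*

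*Proof.* For the converse, suppose that $s_i$ clients listen to client $i$. With probability $q_be^{-\kappa s_i}$, no holder of $x_i$ has a working uplink. Each such update adds $d$ to the mean squared error. The average of the $s_i$ is at most $s$, so Jensen's inequality gives the bound.

For the line code, choose $\gamma$ with $(1-\gamma)^{-3}<1+\varepsilon$. Then (2) gives the load. It suffices to show that each block fails with probability at most $\delta$. Fix a block. For a set $\mathcal L$ of its lines, let $\mathcal N(\mathcal L)$ be the set of clients that have a working uplink and know some line in $\mathcal L$.

*A decoding condition.* Suppose that
$$R\,|\mathcal N(\mathcal L)|>|\mathcal L|\quad\text{whenever }|\mathcal L|>t.\tag{3}$$
Let $\mathcal L_0$ maximize $|\mathcal L|-R|\mathcal N(\mathcal L)|$. The maximum is nonnegative, so $|\mathcal L_0|\le t$. By maximality, every $\mathcal L$ disjoint from $\mathcal L_0$ satisfies $R|\mathcal N(\mathcal L)\setminus\mathcal N(\mathcal L_0)|\ge|\mathcal L|$.

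Hall's theorem therefore matches the lines outside $\mathcal L_0$ to distinct received symbols that contain them and come from clients outside $\mathcal N(\mathcal L_0)$. These symbols involve no line of $\mathcal L_0$. The determinant of the resulting square system is a nonzero integer polynomial in the coefficients, so it is nonzero. The PS thus obtains all line values outside $\mathcal L_0$. At least $T-t=d$ slopes are complete, and the block sum is recovered.

*Witnesses of failure.* Suppose that $\mathcal L$ violates (3). Call a cluster *rich* if it contains at least $t'=\lceil t/C\rceil$ lines of $\mathcal L$. The other clusters contain fewer than $t$ such lines in total. Hence there are $j\ge1$ rich clusters, and $|\mathcal L|\le jTP+t$. Keeping exactly $t'$ lines of $\mathcal L$ in each rich cluster gives a *witness* $\mathcal L'$ with
$$|\mathcal N(\mathcal L')|\le(1-\gamma)(1+1/P)\,p_b\,nj.\tag{4}$$
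There are at most $2^C(TP)^{t+C}=e^{o(s)}$ possible witnesses. We fix one and bound the probability of (4).

Consider a client that listens to a rich cluster. Give the empty cells and the client's own cell artificial independent links of success probability $p_a$. This can only reduce the set of lines it knows. Let $X$ count the witness lines of that cluster whose links all work, and put $\theta=p_a^w\ge s^{\gamma-1}$.

Lines share at most one cell, so $\mathbb EX=t'\theta$ and $\mathbb EX^2\le t'\theta+(t'\theta)^2/p_a$. Since $t'\theta\to\infty$,
$$\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\Big(\frac1{p_a}+\frac1{t'\theta}\Big)^{-1}=:\tilde p=p_a-o(1).$$
These events are independent across clients and clusters. In particular, $|\mathcal N(\mathcal L')|$ is a sum of independent indicators. Also, $N>(C-1)n$ implies that each cluster belongs to $NJ/C-O(1)\ge(1-1/J)s$ of the sets $\Gamma_m$. We distinguish two cases.

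*1) At most $\sqrt J$ rich clusters.* The right side of (4) is at most $s/\sqrt J$. At least $(1-1/J)s$ clients belong to $\mathcal N(\mathcal L')$ with probability at least $p_b\tilde p$ each. By the Chernoff bound, (4) has probability at most
$$\exp\Big(-(1-1/J)\,s\ \mathrm{KL}\Big(\frac{J^{-1/2}}{1-1/J}\,\Big\|\,p_b\tilde p\Big)\Big).$$
Since $\mathrm{KL}(0\|p_ap_b)=\kappa$, this is at most $e^{-(\kappa-\varepsilon/2)s}$ for large $J$ and $s$.

*2) More than $\sqrt J$ rich clusters.* Let $j'$ be the number of rich clusters in a uniformly random $J$-subset of $[C]$. Maclaurin's inequality gives $\mathbb E(1-\tilde p)^{j'}\le(1-\tilde pj/C)^J$. Therefore
$$\mu:=\mathbb E|\mathcal N(\mathcal L')|\ge p_bN\big(1-e^{-\tilde pJj/C}\big)-O(1).\tag{5}$$
By concavity the bracket is at least $(j/C)(1-e^{-\tilde pJ})$, and $N/C\ge(1-1/J)n$. For large $J$ and $s$, the right side of (4) is thus at most $(1-\gamma/2)\mu$. So (4) has probability at most $e^{-\gamma^2\mu/8}$.

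Using $1-e^{-y}\ge\frac12\min(y,1)$ and $N\ge\min(M,Js)$ in (5) gives
$$\mu\ge\frac{p_b}5\min\big(M,\ p_a\sqrt J\,s\big).$$
For large $J$, the probability of (4) is therefore at most $e^{-\kappa s}+e^{-\gamma^2p_bM/40}$.

A union bound over the witnesses, together with $M>s$, completes the proof with $c=\gamma^2p_b/50$. ∎

## V. Comparison

The three theorems combine as follows.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$, and let $s\to\infty$ with $M\ge s+1$.*

1. *If $1/s\ll r\ll1/\ln s$, then $D^\star(r)=(1+o(1))\,q_a/(p_ap_b\,rs)$.*
2. *If $r\le(1-\varepsilon)r^\star$, then $D^\star(r)=\Theta\big(1/(1+rs)\big)$, with constants depending only on $\varepsilon,q_a,q_b$.*
3. *If $r\ge(1+\varepsilon)r^\star$, then $D^\star(r)=e^{-\Theta(s)}$. If also $M/s\to\infty$, then $D^\star(r)=e^{-(\kappa+o(1))s}$.*

*Comparison with CoGC.* The scheme in [1] reserves one vector per uplink and needs $M-s$ clients to hear all $s$ neighbors. By Markov's inequality, it succeeds with probability at most $Mp_a^s/(M-s)\le(s+1)p_a^s$, which tends to zero at fixed $q_a$. The line code uses a vanishing fraction of a vector per uplink and has exponentially small error.

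*Comparison with announced link states.* Take $s=M-1$ and $p_a>q_b$. With high probability, every update has about $p_as$ holders and about $q_bs$ uplinks fail. If the D2D link states were announced, the code in [9] would recover the sum with high probability at load $O(1/s)$. Without the announcement, Theorem 1 shows that every linear code of that load has error bounded away from zero.

*The constant near the threshold.* For $1/2<\beta<1$, apply uncoded relaying at load $r^\star/2$ to a fraction $2(1-\beta)+o(1)$ of the coordinates, and the line code to the rest. This gives load $\beta r^\star$ and error at most $(4\beta(1-\beta)+o(1))/h$. Hence any valid constant in place of $\varphi(\beta)$ must tend to zero as $\beta\to1$.

## VI. Conclusion

When clients know only their own incoming links, linear cooperative coding has two regimes. Below any fixed fraction of $r^\star$, it improves on plain sums by at most a constant factor, and for $1/s\ll r\ll r^\star$ it gives no first-order gain. Just above $r^\star$, it attains the optimal error exponent when $M/s\to\infty$. We have not determined the optimal constant at $r=\beta r^\star$ for fixed $\beta\in(0,1)$, or whether Theorem 1 extends to nonlinear encoders. The numerical conditioning of the line code is also not analyzed here.

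## References

[1] S. Weng, C. Li, M. Xiao, and M. Skoglund, "Cooperative gradient coding for semi-decentralized federated learning," arXiv:2404.00780, 2024.

[2] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[3] R. Saha, M. Yemini, E. Ozfatura, D. Gündüz, and A. Goldsmith, "ColRel: Collaborative relaying for federated learning over intermittently connected networks," *NeurIPS Workshop on Federated Learning*, 2022.

[4] S. Weng, C. Ren, M. Xiao, and M. Skoglund, "Cooperative gradient coding," arXiv:2507.05230, 2025.

[5] R. Saha, M. Seif, M. Yemini, A. J. Goldsmith, and H. V. Poor, "Collaborative mean estimation over intermittently connected networks with peer-to-peer privacy," arXiv:2303.00035, 2023.

[6] Z. Charles, D. Papailiopoulos, and J. Ellenberg, "Approximate gradient coding via sparse random graphs," arXiv:1711.06771, 2017.

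[7] M. Glasgow and M. Wootters, "Approximate gradient coding with optimal decoding," *IEEE J. Sel. Areas Inf. Theory*, 2021.

[8] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," *ICML*, 2018.

[9] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," arXiv:2103.01589, 2021.

[10] A. Ramamoorthy, R. Meng, and V. S. Girimaji, "Leveraging partial stragglers within gradient coding," arXiv:2405.19509, 2024.

[11] S. Munim and A. Ramamoorthy, "Communication-efficient approximate gradient coding," arXiv:2603.22514, 2026.

[12] H. Song and W. Choi, "Communication-efficient approximate gradient coding for distributed learning in heterogeneous systems," arXiv:2605.15890, 2026.

[13] M. N. Krishnan, A. Thomas, and B. Sasidharan, "Hierarchical coded gradient aggregation based on layered MDS codes," arXiv:2311.14116, 2023.

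[14] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," arXiv:1408.5099, 2014.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[16] T. Ho et al., "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[17] A. Shokrollahi, "Raptor codes," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

## Appendix A: Proof of Theorem 1

We construct a perturbation of the updates that changes their sum, changes no received message, and has small norm. We start from a nearly uniform shift $Y$. For each message we find a corrector that cancels the effect of $Y$ on that message and affects neither the other messages nor the sum. We then add fictitious messages, as in classical ghost-sample symmetrization, so that the correctors can be combined with mean-zero coefficients.

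For a matrix $B$ with $Md$ rows, $B_i$ is its $i$-th block of $d$ rows. "Block diagonal" refers to $M$ blocks of size $d\times d$, and for such a matrix the subscript $i$ denotes the diagonal block. For $S\subseteq[M]$, $\Pi_S$ projects onto the blocks in $S$. The norm $\|\cdot\|$ of a matrix is its operator norm. For $K\succeq0$ with eigenvalues $\sigma_l$, put $\operatorname{tr}_1K=\sum_l\min(\sigma_l,1)$.

Fix parameters
$$k>0,\qquad p_a<p<1-\eta<1,\qquad\rho\in(0,q_b]\cup[p_b,1),$$
and define
$$\zeta_1=\frac{2(s+1)}{\eta^2(p-p_a)}\,e^{-k\,\mathrm{KL}(1-\eta\|p)},\qquad \zeta=\zeta_1+\frac{s+1}{\eta p_a}\,e^{-2(p-p_a)^2(s+1)}.$$

We use three lemmas. The first is a block version of the coherence-reducing reweighting of Cohen et al. [14, Lemma 1], with an added monotonicity property.

**Lemma 1.** *Fix $\tau>0$. To every subspace $W\subseteq\mathbb R^{Md}$ one can assign a block diagonal $\Lambda(W)$, with $0\prec\Lambda(W)\preceq I$, such that:*

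1. *If $W'\subseteq W$, then $\Lambda(W)\preceq\Lambda(W')$.*
2. *$\operatorname{tr}(I-\Lambda(W))\le k\dim W$.*
3. *Let the columns of $Q$ be an orthonormal basis of $W$, and write $\Lambda=\Lambda(W)$. Then $B=\Lambda^{1/2}Q(Q^\top\Lambda Q+\tau I)^{-1/2}$ satisfies $B^\top B\prec I$ and $\|B_i\|^2\le1/k$ for all $i$.*

The proof is in Appendix B.

**Lemma 2.** *Let $B$ be a fixed matrix with $B^\top B\prec I$ and $\|B_i\|^2\le1/k$ for all $i$. Put $N_S=I-B^\top\Pi_SB$, and fix a client $m$. To every value $S$ of $S_m$ one can assign $\Delta_S\succeq0$ such that*
$$\Pi_SB\,(N_S^{-1}-\Delta_S)\,B^\top\Pi_S\preceq(\eta^{-1}-1)I\tag{6}$$
*and*
$$\mathbb E\sum_{i\in S_m}\operatorname{tr}_1\big(B_i\Delta_{S_m}B_i^\top\big)\le\zeta_1d.$$

The proof is in Appendix C.

**Lemma 3.** *Let $m_1,\dots,m_n$ be clients, with repetitions allowed. Let $S^1,\dots,S^n$ be independent, with $S^j$ distributed as $S_{m_j}$. Put*
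$$V^j=V_{m_j}(S^j),\qquad W^j=\operatorname{range}U+\sum_{l\ne j}V^l.$$
*There are a block diagonal $\Theta$ with $0\preceq\Theta\preceq I$ and matrices $Z^j\in\mathbb R^{Md\times d}$, all functions of $(S^1,\dots,S^n)$, such that $Y=\Theta U$ satisfies*
$$\Pi_{W^j}Z^j=0,\qquad\Pi_{V^j}Z^j=\Pi_{V^j}Y,\tag{7}$$
*and*
$$\mathbb E\operatorname{tr}(I-\Theta)\le kd+\sum_j\big(k\,\mathbb E\dim V^j+\zeta d\big),\qquad\mathbb E\|Z^j\|_F^2\le\frac{s+1}M\Big(\frac p\eta\,\mathbb E\dim V^j+\zeta d\Big).\tag{8}$$

The proof is in Appendix D.

*Generating the received space.* Put $n_0=\lfloor1/\rho\rfloor$. Then $1\ge n_0\rho\ge\max(\rho,1-\rho)\ge p_b$. Perform the following steps independently for each client $m$.

1. Declare the client active with probability $p_b/(n_0\rho)$.
2. If it is active, draw $n_0$ independent copies of $S_m$.
3. Independently of their values, select at most one of these copies, each with probability $\rho$.

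Each client has a selected copy with probability $p_b$. Hence the sum of the spaces $V^j$ over the selected copies has the law of $V$ in (1), and we identify the two. Each client has $p_b/\rho$ copies on average.

*The perturbation.* Given the active clients, apply Lemma 3 to all copies, selected or not. Let $a_j$ indicate that copy $j$ is selected, and set
$$Z=Y-\sum_j\frac{a_j-\rho}{1-\rho}\,Z^j.$$
If copy $l$ is selected, its coefficient is $1$. Moreover $V^l\subseteq W^j$ for all $j\ne l$. So (7) gives $\Pi_{V^l}Z=0$, and therefore $\Pi_VZ=0$.

Also, $U^\top Z^j=0$ for all $j$, so $\operatorname{tr}(U^\top Z)=\operatorname{tr}\Theta/M$. By (8),
$$\frac1d\,\mathbb E\operatorname{tr}(U^\top Z)\ge1-\frac kM-\frac{p_b}\rho(kr+\zeta).$$

Now condition on the active clients and all copies, which fixes $Y$ and the $Z^j$. The variables $a_j-\rho$ have mean zero and are independent across clients. Within one client at most one $a_j$ is nonzero, so that client's sum $\sum a_jZ^j$ has second moment $\rho\sum\|Z^j\|_F^2$. Using $\|Y\|_F^2\le d$ and (8), we get
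$$\frac1d\,\mathbb E\|Z\|_F^2\le1+\frac{\rho}{(1-\rho)^2d}\,\mathbb E\sum_j\|Z^j\|_F^2\le1+\frac{p_b(s+1)}{(1-\rho)^2}\Big(\frac{pr}\eta+\zeta\Big).$$

Since $\Pi_VZ=0$, we have $\operatorname{tr}(U^\top Z)=\langle(I-\Pi_V)U,Z\rangle_F$. The Cauchy–Schwarz inequality and (1) give
$$D\ge\frac{\Big(1-\dfrac kM-\dfrac{p_b}\rho(kr+\zeta)\Big)_+^2}{1+\dfrac{p_b(s+1)}{(1-\rho)^2}\Big(\dfrac{pr}\eta+\zeta\Big)}.\tag{9}$$
The right side is convex in $r$, so (9) also holds for codes chosen with shared randomness.

*Choice of $k$.* Fix $\gamma>0$.

- If $r\ge(\ln s)^{-3}$, take $k=(1+\gamma)\ln s/\mathrm{KL}(1-\eta\|p)$. Then $\zeta=O(s^{-\gamma})=o(r)$.
- If $r<(\ln s)^{-3}$, take $k=(\ln s)^2$. Then $kr=o(1)$ and $\zeta=o(1/s)$.

In both cases $k/M=o(1)$, $\zeta=o(1)$ and $s\zeta=o(1+h)$, uniformly. For $r\le\beta r^\star$, inequality (9) yields
$$(1+h)D\ge(1-\rho)^2\,\frac{\eta\,p_a}{q_a\,p}\Big(1-\frac{(1+\gamma)\beta\lambda}{\rho\,\mathrm{KL}(1-\eta\|p)}\Big)_+^2-o(1).$$
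Let $s\to\infty$, then $\gamma\downarrow0$ and $p\downarrow p_a$. Since $\mathrm{KL}(1-\eta\|p_a)=\mathrm{KL}(\eta\|q_a)$, taking the supremum over $\rho$ and $\eta$ proves the theorem. ∎

## Appendix B: Proof of Lemma 1

For a block diagonal $\Lambda\succeq0$, let $\Phi_W(\Lambda)$ be block diagonal with blocks
$$\Phi_W(\Lambda)_i=\big(I+k\,Q_i(Q^\top\Lambda Q+\tau I)^{-1}Q_i^\top\big)^{-1}.$$
For every $a\in\mathbb R^d$,
$$a^\top Q_i(Q^\top\Lambda Q+\tau I)^{-1}Q_i^\top a=\max_{v\in W}\big(2\langle a,v_i\rangle-v^\top\Lambda v-\tau\|v\|^2\big).$$
Hence $\Phi_W(\Lambda)$ increases with $\Lambda$ and decreases with $W$ in the semidefinite order. It also satisfies $(1+k/\tau)^{-1}I\preceq\Phi_W(\Lambda)\preceq I$.

The iterates of $\Phi_W$ started at $I$ therefore decrease to a positive definite fixed point, which we call $\Lambda(W)$. Comparing the iterates for $W'\subseteq W$ by induction proves part 1.

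At the fixed point,
$$B_iB_i^\top=\frac1k\,\Lambda_i^{1/2}(\Lambda_i^{-1}-I)\Lambda_i^{1/2}=\frac{I-\Lambda_i}k,\qquad B^\top B=I-\tau(Q^\top\Lambda Q+\tau I)^{-1}\prec I.$$
This proves part 3. It also gives $\operatorname{tr}(I-\Lambda)=k\operatorname{tr}(B^\top B)\le k\dim W$, which is part 2. ∎

## Appendix C: Proof of Lemma 2

Let $\mathcal K=\mathcal K_m\cup\{m\}$. Draw $S^+\subseteq\mathcal K$ by keeping each element independently with probability $p$. Then draw $S\subseteq S^+$ by keeping each element independently with probability $p_a/p$. Conditioned on the event $m\in S$, which has probability $p_a$, the set $S$ has the law of $S_m$. We work without this conditioning until the end.

*Step 1: $N_{S^+}$ has few small eigenvalues.* Put $A_i=B_i^\top B_i$. Let $b$ be the number of eigenvalues of $N_{S^+}=I-\sum_{i\in S^+}A_i$ that are below $\eta$. To count them, we may restrict to the range of $\sum_{i\in\mathcal K}A_i$, whose dimension is at most $(s+1)d$.

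We use the following inequality for independent symmetric random matrices $X_i$ [15, Lemma 3.4]:
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{X_i}\Big).$$
Take $X_i=uk\,\mathbf 1\{i\in S^+\}A_i$ with $u\ge0$, and put $\psi(u)=\ln(1-p+pe^u)$. The function $\psi$ is convex with $\psi(0)=0$, and $0\preceq kA_i\preceq I$. So $\log\mathbb Ee^{X_i}=\psi(ukA_i)\preceq\psi(u)kA_i$. As $\sum_iA_i\preceq I$, we obtain
$$e^{uk(1-\eta)}\,\mathbb Eb\le(s+1)d\,e^{k\psi(u)}.$$
Optimizing over $u$ gives
$$\mathbb Eb\le(s+1)d\,e^{-k\,\mathrm{KL}(1-\eta\|p)}.\tag{10}$$

*Step 2: definition of $\Delta_S$.* Given $S^+$, let $H$ be $\eta/(1-\eta)$ times the projector onto the eigenvectors counted by $b$. For $S\subseteq S^+$, set
$$\Delta_S=N_S^{-1}-(N_S+H)^{-1}\succeq0.$$
Checking each eigenvalue of $N_{S^+}$ shows that $I-N_{S^+}\preceq(\eta^{-1}-1)(N_{S^+}+H)$. Since $N_S\succeq N_{S^+}$, it follows that
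$$B^\top\Pi_SB\preceq(\eta^{-1}-1)(N_S+H).$$
Equivalently, $\|\Pi_SB(N_S+H)^{-1/2}\|^2\le\eta^{-1}-1$, which is (6).

*Step 3: removing one index.* Fix $i\in S$, and put
$$K=B_i\Delta_SB_i^\top,\qquad\Gamma=I+B_i(N_S+H)^{-1}B_i^\top.$$
By (6), $I\preceq\Gamma\preceq\eta^{-1}I$. For any $N\succ0$, the Woodbury identity gives
$$B_i(N+A_i)^{-1}B_i^\top=I-(I+B_iN^{-1}B_i^\top)^{-1}.$$
Apply this with $N=N_S$ and with $N=N_S+H$, and subtract. As $N_{S\setminus i}=N_S+A_i$, we obtain
$$B_i\Delta_{S\setminus i}B_i^\top=\Gamma^{-1}-(\Gamma+K)^{-1}=\Gamma^{-1/2}K'(I+K')^{-1}\Gamma^{-1/2},$$
where $K'=\Gamma^{-1/2}K\Gamma^{-1/2}$. The matrix $K'$ has the same eigenvalues as $K^{1/2}\Gamma^{-1}K^{1/2}\succeq\eta K$. Writing $\sigma_l$ for the eigenvalues of $K$, we conclude that
$$\operatorname{tr}\big(B_i\Delta_{S\setminus i}B_i^\top\big)\ge\eta\sum_l\frac{\eta\sigma_l}{1+\eta\sigma_l}\ge\frac{\eta^2}2\operatorname{tr}_1K.\tag{11}$$

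*Step 4: averaging.* This step adapts the exchange argument of [14, Theorem 1]. Condition on $S^+$. A value of $S$ that contains $i$ is $p_a/(p-p_a)$ times as likely as the same set with $i$ removed. Hence
$$\mathbb E\Big[\sum_{i\in S}\operatorname{tr}(A_i\Delta_{S\setminus i})\,\Big|\,S^+\Big]=\frac{p_a}{p-p_a}\,\mathbb E\Big[\sum_{i\in S^+\setminus S}\operatorname{tr}(A_i\Delta_S)\,\Big|\,S^+\Big].$$
We have $\sum_{i\in S^+\setminus S}A_i=N_S-N_{S^+}\preceq N_S$. The sum on the right is therefore at most
$$\operatorname{tr}(N_S\Delta_S)=\operatorname{tr}\big(H(N_S+H)^{-1}\big)\le\operatorname{rank}H=b.$$
Together with (10) and (11), this gives
$$\mathbb E\sum_{i\in S}\operatorname{tr}_1(B_i\Delta_SB_i^\top)\le p_a\zeta_1d.$$
Conditioning on $m\in S$ costs at most a factor $1/p_a$. Finally, for each $S$ choose the set $S^+\supseteq S$ that minimizes the sum. This makes $\Delta_S$ a function of $S$ alone and preserves both claims. ∎

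## Appendix D: Proof of Lemma 3

Fix $\tau>0$. Put $W=\operatorname{range}U+\sum_jV^j$, $\Lambda=\Lambda(W)$ and $\Lambda^j=\Lambda(W^j)$. By Lemma 1, $\Lambda\preceq\Lambda^j$.

Let $Q^j$ and $B^j$ be the matrices of Lemma 1 for $W^j$. They are independent of $S^j$. This is where we use that clients do not know each other's link states. Conditionally on the other sets, apply Lemma 2 to $B^j$ and $S^j$, and call the result $\Delta^j$. Put
$$K_{ij}=B_i^j\Delta^j(B^j_i)^\top\quad(i\in S^j),\qquad e_j=\sum_{i\in S^j}\operatorname{tr}_1K_{ij}.$$
Then $\mathbb Ee_j\le\zeta_1d$. Let $\mathcal E_{ij}\subseteq\mathbb R^d$ be spanned by the eigenvectors of $K_{ij}$ with eigenvalue above $1$, so that $\sum_{i\in S^j}\dim\mathcal E_{ij}\le e_j$.

*Step 1: the common shift.* Let $\Omega_i$ project onto the orthogonal complement of
$$\sum_{j:\,i\in S^j}\Lambda_i^{1/2}(\Lambda_i^j)^{-1/2}\mathcal E_{ij},$$
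and set $\Theta_i=\Lambda_i^{1/2}\Omega_i\Lambda_i^{1/2}$. Then $0\preceq\Theta\preceq I$ and
$$\operatorname{tr}(I-\Theta)\le\operatorname{tr}(I-\Lambda)+\sum_j\sum_{i\in S^j}\dim\mathcal E_{ij}\le k\dim W+\sum_je_j.$$
This gives the first bound in (8).

*Step 2: the shift seen by one client.* Fix $j$, and write $S,B,Q,\Delta$ for $S^j,B^j,Q^j,\Delta^j$. Put $F=\Pi_S(\Lambda^j)^{-1/2}Y$. Since $\Lambda\preceq\Lambda^j$,
$$\Theta_i(\Lambda_i^j)^{-1}\Theta_i\preceq\Theta_i\Lambda_i^{-1}\Theta_i=\Theta_i\preceq I.$$
Summing over $i\in S$ gives $\|F\|^2\le|S|/M$.

By the choice of $\Omega_i$, the columns of $F_i$ are orthogonal to $\mathcal E_{ij}$ for every $i\in S$. Hence $FF^\top\preceq(|S|/M)\Pi'$, where $\Pi'$ projects onto $\bigoplus_{i\in S}\mathcal E_{ij}^\perp$. The trace of $\Pi'B\Delta B^\top$ is the sum of those eigenvalues of the matrices $K_{ij}$, $i\in S$, that are at most $1$. So
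$$\operatorname{tr}(F^\top B\Delta B^\top F)\le\frac{|S|}M\,e_j.\tag{12}$$

*Step 3: extending outside $S$.* Define
$$A_0=I-B^\top B=\tau(Q^\top\Lambda^jQ+\tau I)^{-1},\qquad X=N_S^{-1}B^\top F,$$
$$\tilde Z=F-(I-\Pi_S)BX,\qquad\hat Z=(\Lambda^j)^{1/2}\tilde Z.$$
Then $\Pi_S\hat Z=\Pi_SY$.

From $N_S=A_0+B^\top(I-\Pi_S)B$ we get $B^\top\tilde Z=A_0X$. Since $Q^\top(\Lambda^j)^{1/2}=\sqrt\tau A_0^{-1/2}B^\top$, this gives $Q^\top\hat Z=\sqrt\tau A_0^{1/2}X$. Using $\Lambda^j\preceq I$ and then (6), we obtain
$$\begin{aligned}\hat Z^\top\hat Z+\tau^{-1}\hat Z^\top\Pi_{W^j}\hat Z&\preceq\tilde Z^\top\tilde Z+X^\top A_0X\\&=F^\top F+F^\top BN_S^{-1}B^\top F\\&\preceq\eta^{-1}F^\top F+F^\top B\Delta B^\top F.\end{aligned}\tag{13}$$

*Step 4: using the message length.* Let $\Psi$ be the $d\times d$ projector onto the row space of $\Pi_{V^j}Y$. Its rank is at most $\dim V^j$. Set $Z^j=\hat Z\Psi$. Since $V^j$ is supported on the blocks in $S$,
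$$\Pi_{V^j}Z^j=\Pi_{V^j}Y\Psi=\Pi_{V^j}Y.$$
Multiply (13) by $\Psi$ on both sides and take traces. With (12), this gives
$$\|Z^j\|_F^2+\tau^{-1}\|\Pi_{W^j}Z^j\|_F^2\le\frac{|S|}M\Big(\frac{\dim V^j}\eta+e_j\Big).\tag{14}$$

Always $|S|\le s+1$ and $\dim V^j\le(s+1)d$. Hoeffding's inequality, with the conditioning used in Appendix C, gives
$$\Pr\big(|S|>p(s+1)\big)\le p_a^{-1}e^{-2(p-p_a)^2(s+1)}.$$
The expectation of (14) is therefore at most $\frac{s+1}M\big(\frac p\eta\mathbb E\dim V^j+\zeta d\big)$.

*Step 5: letting $\tau\to0$.* The bounds just obtained do not depend on $\tau$, and $(S^1,\dots,S^n)$ takes finitely many values. So $\Theta$ and all the $Z^j$ converge on every outcome along some sequence $\tau\to0$. By (14), the limits satisfy $\Pi_{W^j}Z^j=0$. The remaining statements in (7) and (8) pass to the limit. ∎
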